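# Can a Generalized Linear Fit Exaggerate the Effect in a Partially Linear Single-Index Model?

Claude

*Autonomous unpublished manuscript*

Suppose that a response has mean $g^{-1}\{\eta_0(\boldsymbol\alpha_0^T\mathbf X)+\beta_0Z\}$, but that an ordinary generalized linear model is fitted. We ask whether the large-sample coefficient of $Z$ can exceed $\beta_0$ in size. For bounded covariates with $Z$ independent of $\mathbf X$, it lies between $0$ and $\beta_0$ for every design and every $\eta_0$ if and only if $(g^{-1})'$ is log-concave and the quasilikelihood weight function is exponential. Logistic maximum likelihood fails this test, and can exaggerate a randomized binary treatment by any factor. However, if $\mathbf X$ is log-concave and $Z$ follows a normal linear regression on $\mathbf X$, the factor is at most $4/3$ in every dimension, and it can exceed $1.21$. If also $\mathbf X$ is symmetric and the event rate is one half, the sharp bound is $\pi/3$. For randomized binary $Z$ and bounded logits, we give a closed-form refit that never exaggerates asymptotically and has the semiparametric variance when its pilot estimates are accurate enough.

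KEY WORDS: Attenuation; Generalized Linear Models; Log-Concavity; Logistic Regression; Misspecification; Quasilikelihood; Single-Index Models.

## 1 INTRODUCTION

### 1.1 Motivation

Carroll, Fan, Gijbels & Wand (1995) analyzed heart disease in the Framingham study with the model

$$\operatorname{logit}P(Y=1|\mathbf X,Z)=\eta_0(\boldsymbol\alpha_0^T\mathbf X)+\beta_0Z, \tag{1}$$

where $Z$ indicates smoking and $\eta_0$ is unknown. They found clear curvature in $\eta_0$. Ordinary logistic regression, which ignores that curvature and supplies the starting values for their algorithms, nevertheless gave almost the same smoking coefficient: 0.57 against 0.59.

The direction of this small difference is the expected one. Omitting a prognostic covariate from a randomized comparison shrinks a log odds ratio toward zero, and neglected curvature looks like one more omitted covariate. If the analogy were sound, the parametric fit might understate the effect but could never overstate it. This article asks whether that is so and, if not, how large the overstatement can be.

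### 1.2 The Models

Let $F=g^{-1}$ be twice continuously differentiable on an open interval $\mathcal T$, with $F'>0$. The true mean follows a generalized partially linear single-index model (GPLSIM),

$$\mu=E(Y|\mathbf X,Z)=F\{\eta_0(\boldsymbol\alpha_0^T\mathbf X)+\beta_0Z\},$$

with $Z$ scalar. For a positive, continuously differentiable variance function $V$, put

$$\rho_1=F'/V(F),\qquad \rho_2=(F')^2/V(F),$$

as in Carroll, et al. (1995). The analyst fits the linear predictor $m=c+\mathbf a^T\mathbf X+bZ$ by quasilikelihood. The population version of this fit solves

$$E\left[\{\mu-F(m)\}\rho_1(m)(1,\mathbf X^T,Z)^T\right]=\mathbf 0. \tag{2}$$

Our object of study is the ratio $b/\beta_0$.

The closest earlier work concerns omitted covariates. Gail, Wieand & Piantadosi (1984) showed that the identity and log links leave a randomized effect unbiased, while the logit link attenuates it. Neuhaus & Jewell (1993) tied the direction of this bias to the concavity of $F'\circ g$. Matthews & Badi (2014) derived approximations to $b$ for logistic models in which some normal covariates are fitted and others omitted. Rosenblum & van der Laan (2009) showed that tests of no effect survive misspecification in a class of working models. For normal and related designs, Brillinger (1982) and Li & Duan (1989) showed that coefficients are recovered up to a scalar multiple.

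These results do not bound $b/\beta_0$ when a covariate is included in the wrong form. We know of no earlier characterization of the fits that are conservative in that situation, and no universal bound for those that are not.

### 1.3 Outline

Section 2 characterizes the conservative quasilikelihoods. Section 3 bounds the exaggeration of ordinary logistic regression, and Section 4 describes a refit that removes it. Section 5 gives an example and Section 6 lists what remains open. Proofs are in the appendix (Section 7).

## 2 CONSERVATIVE QUASILIKELIHOODS

**Condition 1:** $\mathbf X$ and $Z$ are bounded and independent, $Z$ is not constant, and the true and fitted linear predictors lie in a compact subset of $\mathcal T$.

Call the pair $(g,V)$ *conservative* if, for every design satisfying Condition 1, every $(\boldsymbol\alpha_0,\beta_0)$ and every smooth $\eta_0$, each solution of (2) has $b$ between $0$ and $\beta_0$ inclusive.

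**Theorem 1:** The pair $(g,V)$ is conservative if and only if

(i) $\log F'$ is concave, and

(ii) $\rho_2(t)=Ce^{\lambda t}$ for some constants $C>0$ and $\lambda$.

When (i) and (ii) hold, more is true. Let $\eta$, $m_0$ and $w>0$ be any bounded measurable functions, and put $\mu=F\{\eta(\mathbf X)+\beta_0Z\}$ and $m=m_0(\mathbf X)+bZ$. Under Condition 1, the two equations

$$E\left[w(\mathbf X)\{\mu-F(m)\}\rho_1(m)(1,Z)^T\right]=\mathbf 0 \tag{3}$$

imply that $b=0$ if $\beta_0=0$, and that $0<b/\beta_0\le1$ otherwise. If $\log F'$ is strictly concave, then $b=\beta_0\ne0$ only when $m_0(\mathbf X)=\eta(\mathbf X)$ almost surely.

Condition (i) is that of Neuhaus & Jewell (1993). Condition (ii) is what covariate adjustment adds. When it fails, arbitrarily mild curvature can produce exaggeration.

**Remark 1:** For a canonical link $\rho_2=F'$, so only the identity and log links qualify, up to affine changes. For the binomial variance, $\rho_2^{1/2}$ is the derivative of $2\arcsin F^{1/2}$ and is integrable. Hence binomial maximum likelihood is not conservative for *any* link with $\mathcal T=\mathbb R$, including the logit, probit and complementary log-log.

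**Remark 2:** Any link satisfying (i) becomes conservative after a change of variance function. For the logit, $V(\mu)=\mu^2(1-\mu)^2$ gives $\rho_2\equiv1$. This is the variance function that Wedderburn (1974) used for proportions. Its estimating function is also the covariate balancing score of Imai & Ratkovic (2014).

**Remark 3:** Under (i) and Condition 1, the GPLSIM fit is itself conservative for every $V$, even if its index $U$ is wrong. This is the omitted-covariate argument applied within levels of $U$. Take $\beta_0>0$. By Jensen's inequality, $z\mapsto g\{E(\mu|U,Z=z)\}$ has slope in $(0,\beta_0]$. If $b$ lay outside that interval, the mean residual given $U$ would change sign exactly once in $z$, in the same direction for all $U$. It could not then have weighted mean zero given $U$ and also be orthogonal to $Z$.

## 3 ORDINARY LOGISTIC REGRESSION

From now on (1) holds, $H(x)=(1+e^{-x})^{-1}$, and the fit is by maximum likelihood. Thus $\rho_1\equiv1$, and (2) has a unique solution. Write $\mu_*=H(m)$ for the fitted probability.

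### 3.1 Arbitrary Designs

**Theorem 2:** Let $Z=\pm1/2$ with equal probability, and let $0<\beta_0<b$ be arbitrary. There are a scalar $X$, independent of $Z$ and taking four values, and a smooth increasing $\eta_0$, for which the logistic regression coefficient of $Z$ is exactly $b$.

Balanced randomization and a monotone curve therefore place no limit on the exaggeration. The designs in the proof have widely separated clusters and extreme fitted probabilities. We next rule out clusters.

### 3.2 Log-Concave Designs

**Condition 2:** $\mathbf X$ has a log-concave density, and $Z=\gamma_0+\boldsymbol\gamma^T\mathbf X+\xi$, where $\xi$ is a nondegenerate centered normal variable independent of $\mathbf X$.

This covers every nonsingular normal law for $(\mathbf X,Z)$, with any correlation. It also allows $\mathbf X$ to be uniform on a convex body or to have independent exponential components.

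**Theorem 3:** Under Condition 2, for every $\beta_0$ and every measurable $\eta_0$,

$$b=\kappa\beta_0,\qquad \kappa=\frac{E\{\mu(1-\mu)\}}{E\{\mu_*(1-\mu_*)\}}. \tag{4}$$

Moreover:

(a) $0<\kappa\le4/3$.

(b) If $\mathbf X$ is symmetric about its mean and $P(Y=1)=1/2$, then $\kappa\le\pi/3\approx1.047$.

(c) With independent normal $X$ and $Z$, $\beta_0\neq0$ and a smooth increasing $\eta_0$, $\kappa$ can exceed $1.21$. Under the restrictions in (b), it can be arbitrarily close to $\pi/3$.

Suppose instead that $\mathbf X$ is log-concave and $Z$ is any nonconstant variable with finite variance, independent of $\mathbf X$. Then $b/\beta_0\to\kappa$ as $\beta_0\to0$, where $\kappa$ is computed at $\beta_0=0$, and (a) and (b) apply to this limit.

The identity (4) follows from Brillinger's (1982) use of Stein's lemma. The new content is in (a)–(c). The bounds do not involve the dimension of $\mathbf X$ or the amount of curvature, and they remain true if $\eta_0(\boldsymbol\alpha_0^T\mathbf X)$ is replaced by any measurable function of $\mathbf X$.

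**Remark 4:** The proof also gives a bound that can be read from the parametric fit alone. For every affine function $\ell$ of the covariates,

$$\kappa\le1+\frac{E(\ell-\mu_*)^2}{E\{\mu_*(1-\mu_*)\}}.$$

This needs finite second moments but not log-concavity. Exaggeration is therefore slight whenever the fitted probabilities are nearly linear in the covariates or, taking $\ell=0$, are all small.

## 4 INFERENCE WITHOUT EXAGGERATION

The constant weights of Remark 2 can be inefficient. The free weight $w$ in (3) recovers the loss.

**Condition 3:** $Z$ is Bernoulli with known mean $\zeta\in(0,1)$ and is independent of $\mathbf X$. The true logit is $\eta(\mathbf X)+\beta_0Z$, where $\eta$ is measurable and $|\eta|,|\beta_0|\le K$.

The estimator is computed as follows.

STEP 0: From a pilot sample, which may be a vanishing fraction of the data, obtain estimates $\widehat m$ of $\eta$ and $\widetilde\beta$ of $\beta_0$ by any method. Truncate both at $\pm K$.

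STEP 1: Form the weights

$$w=\left[\{(1-\zeta)H'(\widehat m)\}^{-1}+\{\zeta H'(\widehat m+\widetilde\beta)\}^{-1}\right]^{-1}. \tag{5}$$

STEP 2: Using the other $n$ independent observations, compute within each arm $Z_i=z$

$$A_z=\sum w_iY_ie^{-\widehat m_i},\qquad B_z=\sum w_i(1-Y_i)e^{\widehat m_i},\qquad S_z=\sum w_i(2Y_i-1).$$

STEP 3: Set

$$\widehat t_z=\log\frac{S_z+(S_z^2+4A_zB_z)^{1/2}}{2B_z},\qquad \widehat b=\widehat t_1-\widehat t_0.$$

With $u_i=\{Y_i-H(\widehat m_i+\widehat t_{Z_i})\}/H'(\widehat m_i+\widehat t_{Z_i})$, the squared standard error is

$$\widehat s^{\,2}=\sum_{z=0}^1\frac{\sum_{Z_i=z}w_i^2u_i^2}{(A_ze^{-\widehat t_z}+B_ze^{\widehat t_z})^2}.$$

**Theorem 4:** Assume Condition 3.

(a) Whatever the pilot estimates, there is a $b_n$ between $0$ and $\beta_0$, depending on them, such that $(\widehat b-b_n)/\widehat s\xrightarrow{D}N(0,1)$. Hence $|\widehat b|-1.96\,\widehat s$ is a lower confidence bound for $|\beta_0|$ with asymptotic level at least 95%.

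(b) If $\widetilde\beta\to\beta_0$ in probability and $\int(\widehat m-\eta)^2dP_{\mathbf X}=o_P(n^{-1/2})$, then

$$n^{1/2}(\widehat b-\beta_0)\xrightarrow{D}N\{0,1/E(w_0)\},$$

where $w_0$ is (5) evaluated at $(\eta,\beta_0)$.

Direct calculation shows that $E(w_0)$ is the information $\mathbf B_2$ in Theorem 3 of Carroll, et al. (1995). The refit thus matches their fully iterated estimator with known index when the pilot is good, and errs only toward zero when it is not.

**Remark 5:** Part (b) is the usual behavior of an efficient-score estimator, and the new guarantee is (a). Doubly robust estimators (Tchetgen Tchetgen, Robins & Rotnitzky, 2010) need a correct model either for $\eta$ or for $Z$ given $\mathbf X$ and $Y=0$. Randomization supplies neither. Lower confidence bounds valid for any working regression were proposed, for a different parameter, by Zhang & Janson (2020).

## 5 EXAMPLE

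The most exaggerated curves are linear on the probability scale. Let $r$ be the distribution function of the uniform law on $[x_0-h,x_0+h]$. Give $x$ the weight $e^{-\lambda x}$, with $0\le\lambda<1$, which is a limit of multiples of normal densities. The logistic fit to $r$ is $H$ itself when

$$\int(r-H)(1,x)^Te^{-\lambda x}dx=\mathbf 0. \tag{6}$$

Let $\kappa_\lambda=\int r(1-r)e^{-\lambda x}dx\big/\int H'e^{-\lambda x}dx$ be the corresponding value of (4).

For $\lambda=0$, (6) says that the uniform and logistic laws have equal means and variances. Hence $x_0=0$, $h=\pi$ and $\kappa_0=h/3=\pi/3$.

For $\lambda>0$, put $y=\lambda h$ and $t=\pi\lambda$. Integration by parts shows that (6) holds when the two Laplace transforms,

$$e^{-\lambda x_0}\frac{\sinh y}{y}\qquad\text{and}\qquad M(\lambda)=\frac{t}{\sin t},$$

have the same value and the same derivative at $\lambda$. Eliminating $x_0$ and integrating $r(1-r)$ gives

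$$\log\frac{\sinh y}{y}+1-y\coth y=\log\frac{t}{\sin t}-1+t\cot t,\qquad \kappa_\lambda=\frac{\coth y-1/y}{\lambda}. \tag{7}$$

At $\lambda=3/4$ the right side of the first equation is $-2.15\ldots$. The left side is $-2.09\ldots$ at $y=11$ and tends to $-\infty$. So there is a root $y>11$, and $\kappa_{3/4}>40/33>1.21$.

| $\lambda$ | 0 | 0.5 | 0.6 | 0.75 | 0.8 |
|---|---|---|---|---|---|
| $\kappa_\lambda$ | 1.05 | 1.14 | 1.18 | 1.22 | 1.20 |

Table 1: Exaggeration factors for the linear probability curve $r$.

## 6 DISCUSSION

We have not determined the best constant in Theorem 3(a). It lies between $1.21$ and $4/3$, and Table 1 suggests a value near $1.22$. For non-normal $Z$, Theorem 3 covers only the limit of small effects. All the bounds are one-sided, and none limits attenuation.

Smoking in the Framingham study is neither randomized nor normal, so our theorems do not apply literally to those data. They do show that the ordering of the two estimates there is not a general law. The guarantee against exaggeration is a property of the semiparametric fit, or of a suitably weighted parametric one.

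## 7 APPENDIX

### 7.1 Proof of Theorem 1

Let $I=F'\circ g$. Since $I'(F)=F''/F'$, condition (i) is equivalent to the concavity of $I$.

**Sufficiency.** Define

$$\chi(t,m)=\frac{F(t)-F(m)}{F'(m)},\qquad R(t,m)=1+\chi(t,m)\frac{F''(m)}{F'(m)}-\frac{F'(t)}{F'(m)}.$$

The product $F'(m)R$ is the gap at $F(t)$ between $I$ and its tangent at $F(m)$. Thus $R\ge0$, with strict inequality for $t\neq m$ if $I$ is strictly concave. Along $t=\eta+\beta_0z$ and $m=m_0+bz$,

$$\frac{d\chi}{dz}=(\beta_0-b)\frac{F'(t)}{F'(m)}-bR(t,m). \tag{8}$$

On the convex hull of the support of $Z$, put

$$\psi(z)=E\left[w(\mathbf X)e^{\lambda m_0(\mathbf X)}\chi\{\eta(\mathbf X)+\beta_0z,\ m_0(\mathbf X)+bz\}\right].$$

By (ii) and independence, (3) reads $E\{e^{\lambda bZ}\psi(Z)(1,Z)^T\}=\mathbf 0$. So $\psi(Z)$ and $Z$ are uncorrelated under a tilted law of $Z$, and $\psi$ cannot be strictly monotone.

Changing the sign of $Z$ if necessary, assume $\beta_0\ge0$. By (8), $\psi'<0$ if $b>\beta_0$, and $\psi'>0$ if $b\le0$ and $b<\beta_0$. Both cases are therefore excluded, which gives the stated range for $b$. If $b=\beta_0>0$, then $\psi$ is nonincreasing and hence constant. Then $R=0$ almost surely, which proves the last assertion.

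**Necessity of (ii).** Fix $\beta_0>0$ and three points of $\mathcal T\cap(\mathcal T-\beta_0)$. Let $X$ be uniform on these points, let $Z$ be Bernoulli$(\zeta)$, and let $\eta_0(x)=x+\varepsilon\delta(x)$ with $\delta$ a polynomial.

At $\varepsilon=0$, (2) is solved by $(c,a,b)=(0,1,\beta_0)$, with a nonsingular Jacobian. The implicit function theorem gives a differentiable branch of solutions. Its derivative at $0$ is the vector of coefficients in the least squares regression of $\delta(X)$ on $(1,X,Z)$, with weights $\rho_2=\rho_2(X+\beta_0Z)$. Consequently

$$b'(0)=\frac{E[\rho_2\,\delta(X)\{Z-L(X)\}]}{E[\rho_2\{Z-L(X)\}^2]},$$

where $L$ is the weighted affine regression of $Z$ on $X$.

Conservativeness gives $b(\varepsilon)\le b(0)$ for both signs of $\varepsilon$, so $b'(0)=0$ for every $\delta$. Writing $v(x)=\rho_2(x+\beta_0)/\rho_2(x)$, this says that

$$\frac{\zeta v(x)}{1-\zeta+\zeta v(x)}=L(x)$$

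at the three points. As the points were arbitrary, the left side is affine in $x$ for each $\zeta$.

Dividing by $\zeta$ and letting $\zeta\to0$ shows that $v$ is affine. Subtracting from one, dividing by $1-\zeta$ and letting $\zeta\to1$ shows that $1/v$ is affine. Hence $v$ is constant for every $\beta_0$. Differentiating in $\beta_0$ at zero shows that $(\log\rho_2)'$ is constant.

**Necessity of (i).** Let $X=-1,0,1$ with probabilities $\theta/2,1-\theta,\theta/2$, and let $Z$ be Bernoulli$(1/2)$. Choose $\eta_0(\pm1)=t_1$ and $\eta_0(0)=t_0$. Then (2) is solved by $a=0$ and

$$F(c+bz)=\theta F(t_1+\beta_0z)+(1-\theta)F(t_0+\beta_0z),\qquad z=0,1.$$

With $\mu_j=F(t_j)$, letting $\beta_0\downarrow0$ gives

$$\frac b{\beta_0}\longrightarrow\frac{\theta I(\mu_1)+(1-\theta)I(\mu_0)}{I\{\theta\mu_1+(1-\theta)\mu_0\}}.$$

The limit must be at most one, so $I$ is concave. This completes the proof.

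### 7.2 Proof of Theorem 2

Write $\beta=\beta_0$, and define

$$D_b(x)=H(x+b/2)-H(x-b/2),\qquad P_b(x)=\tfrac12\{H(x+b/2)+H(x-b/2)\}.$$

The function $D_b$ is even and decreases strictly to zero in $|x|$, while $P_b-1/2$ is odd and increasing.

Let $X$ be symmetric, with $P(|X|=A)=\varepsilon$ and $P(|X|=L)=1-\varepsilon$. Let $\eta_0$ be odd, with $\eta_0(A)=\tau$ and $\eta_0(L)=2L$. For the candidate $(c,a,b)=(0,1,b)$, the intercept equation holds by symmetry. The other two equations in (2) are

$$\begin{aligned}\varepsilon\{D_\beta(\tau)-D_b(A)\}&=(1-\varepsilon)\{D_b(L)-D_\beta(2L)\},\\ \varepsilon A\{P_b(A)-P_\beta(\tau)\}&=(1-\varepsilon)L\{P_\beta(2L)-P_b(L)\}.\end{aligned} \tag{9}$$

Since $D_b(0)>D_\beta(0)$, there is an $A_\tau>0$ with $D_b(A_\tau)=D_\beta(\tau)$. At $\tau=0$ we have $P_b(A_\tau)>P_\beta(\tau)$, so we may fix $\tau>0$ for which this inequality persists.

For $A>A_\tau$, both left sides in (9) are positive. The ratio of the first to the second is continuous and tends to zero as $A\downarrow A_\tau$. For large $L$, both right sides are positive, and their ratio is asymptotic to $2\tanh(b/2)/L$. Neither ratio involves $\varepsilon$.

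By the intermediate value theorem, for large $L$ the two ratios agree at some $A\in(A_\tau,A_\tau+1)$. Choosing $\varepsilon$ to satisfy the first equation then satisfies both. Finally $0<A<L$ and $0<\tau<2L$, so $\eta_0$ can be taken smooth and increasing.

### 7.3 Proof of Theorem 3

The expected loglikelihood is strictly concave and coercive because $0<\mu<1$, so the fit exists. For $|\lambda|<1$, let $\nu_\lambda$ be the law with density $H'(x)e^{-\lambda x}/M(\lambda)$. Here $M$ is as in Section 5, with $M(0)=1$. We need the following lemma, which uses the sign-change method of Karlin & Novikoff (1963).

**Lemma A.1:** (i) Let $f$ be a log-concave density, and let $\nu$ have density proportional to $H'f$. There is a $\lambda\in(-1,1)$ such that $\int G\,d\nu\le\int G\,d\nu_\lambda$ for all convex $G$.

(ii) Let $G$ be convex and tend to infinity at $\pm\infty$. If $\int G\,d\nu_\lambda\le C$ holds at $\lambda_1<\lambda_2$, it holds on $[\lambda_1,\lambda_2]$.

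**Proof:** (i) The mean of $\nu_\lambda$ is $\pi\cot\pi\lambda-1/\lambda$, which ranges over $\mathbb R$. Choose $\lambda$ to match the mean of $\nu$. The ratio $d\nu/d\nu_\lambda$ is log-concave, so it exceeds one on an interval. Unless $\nu=\nu_\lambda$, equality of masses and means forces this interval to be bounded.

Subtract from $G$ its chord over that interval. This leaves $\int G\,d(\nu-\nu_\lambda)$ unchanged and makes the integrand nonpositive.

(ii) Write $\{G\le C\}=[x_1,x_2]$, $v=e^{-(\lambda_2-\lambda_1)x}$ and $\theta=(\lambda-\lambda_1)/(\lambda_2-\lambda_1)$. Let $A+Bv$ be the chord of the concave function $v^\theta$ between $v(x_1)$ and $v(x_2)$. Then $A,B\ge0$, and $(G-C)(v^\theta-A-Bv)\le0$ everywhere. Multiplying by $H'e^{-\lambda_1x}$ and integrating proves the lemma.

**Proof of (4).** The equations (2) imply $E\{(\mu-\mu_*)\xi\}=0$. Integration by parts in $\xi$ gives

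$$\beta_0E\{\mu(1-\mu)\}=bE\{\mu_*(1-\mu_*)\}.$$

For the statement about independent $Z$, use the regressors $(1,\mathbf X,Z-EZ)$. At $\beta_0=0$ the solution has $b=0$ and the Jacobian is block diagonal. Implicit differentiation of the last equation gives $db/d\beta_0=\kappa$.

**Reduction to one dimension.** For any real $\ell$,

$$\mu(1-\mu)-\mu_*(1-\mu_*)+(2\ell-1)(\mu-\mu_*)=(\ell-\mu_*)^2-(\ell-\mu)^2. \tag{10}$$

If $\ell$ is affine in the covariates, the last term on the left has mean zero by (2). This proves Remark 4.

If $m$ is constant, taking $\ell=\mu_*$ gives $\kappa\le1$. Otherwise $m$ has a log-concave density $f$, because affine images of log-concave laws are log-concave (Prékopa, 1973). Take $\ell$ affine in $m$, and use $\mu\in[0,1]$ in (10). With $\nu$ as in Lemma A.1,

$$\kappa-1\le\int e_\ell\,d\nu,\qquad e_\ell=\frac{(\ell-H)^2-\operatorname{dist}(\ell,[0,1])^2}{H'}. \tag{11}$$

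Explicitly,

$$e_\ell(x)=\begin{cases}e^x-2\ell(1+e^x),&\ell\le0,\\ e^x(\ell/H-1)^2,&0\le\ell\le1,\\ (2\ell-1)/H-1,&\ell\ge1.\end{cases}$$

For $\ell(x)=1/2+x/(2h)$, the function $e_\ell$ is even and

$$e_\ell(x)=\begin{cases}k_h(x/2)^2,&0\le x\le h,\\ (x/h)(1+e^{-x})-1,&x\ge h,\end{cases} \tag{12}$$

where $k_h(u)=\sinh u-(2u/h)\cosh u$. For $h<6$, all nonzero Taylor coefficients of $k_h$ beyond the linear one are negative. Thus $k_h$ is concave on $[0,\infty)$, and on $[0,h/2]$ it is at least $k_h(h/2)=-e^{-h/2}$.

**Proof of (a).** Let $\lambda$ be given by Lemma A.1(i). Replacing $Y$ by $1-Y$ if necessary, assume $\lambda\ge0$. It suffices to find an affine $\ell$ and a convex $G\ge e_\ell$ with $\int G\,d\nu_\lambda\le1/3$.

A beta integral and the inequality $H'(x)\le e^{-|x|}$ give

$$\int e^xd\nu_\lambda=\frac{1-\lambda}{\lambda}\quad(\lambda>0),\qquad \int(\pm x-t)_+\,d\nu_\lambda\le\frac{e^{-(1\pm\lambda)t}}{(1\pm\lambda)^2M(\lambda)}. \tag{13}$$

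We also use $M(3/5)>1.98$ and $M(3/4)>3.33$.

*Case 1: $\lambda\le3/5$.* Take $\ell=1/2+x/8$ and $G=1/5+(|x|-4.7)_+/4$. On $[0,2]$,

$$-e^{-2}\le k_4(u)\le u/2-u^3/12-u^5/80<0.43,$$

the polynomial having its maximum at $u^2=2\sqrt3-2$. Hence $e_\ell<1/5$ for $|x|\le4$. For $|x|\ge4$, (12) gives $e_\ell\le|x|/4-1+e^{-4}\le G$.

By (13), $\int G\,d\nu_\lambda<0.321$ at $\lambda=\pm3/5$. Lemma A.1(ii) extends this to all $|\lambda|\le3/5$.

*Case 2: $3/5\le\lambda\le3/4$.* Take $\ell=(x+4.3)/18$ and $G=3e^x/8+(-4-x)_+/9$. The ratio $T=\ell/H$ has derivative proportional to $1-(x+3.3)e^{-x}$. Its only critical points are a maximum $T=1.562\ldots$ near $x=-3.262$ and a minimum $T=0.393\ldots$ near $x=1.586$. Also $T(-4.1)=0.68\ldots$ and $T(13.7)<1.01$. We verify $e_\ell\le G$ on four ranges.

- On $[-4.1,13.7]$, $|T-1|<0.61<(3/8)^{1/2}$, so $e_\ell\le3e^x/8$.
- On $[13.7,\infty)$, $e_\ell\le2T\le x\le3e^x/8$.
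- On $[-4.3,-4.1]$, $0\le T\le1$ and $e_\ell\le e^x$, so $e_\ell-G\le5e^{-4.1}/8-1/90<0$.
- On $(-\infty,-4.3]$, $e_\ell-G=e^x\{5/8+(-4.3-x)/9\}-1/30<0$.

By (13), $\int G\,d\nu_\lambda<0.322$ at both $\lambda=3/5$ and $\lambda=3/4$. Lemma A.1(ii) covers the interval between them.

*Case 3: $\lambda\ge3/4$.* Take $\ell=0$ and $G=e_\ell=e^x$. Then $\int G\,d\nu_\lambda=(1-\lambda)/\lambda\le1/3$. This proves (a).

**Proof of (b).** Here $m$ is symmetric about its mean and $EH(m)=1/2$, so that mean is zero. Hence $f$ is even and nonincreasing on $[0,\infty)$.

Take $h=\pi$ in (12). Put $A=1-2/\pi$, $B=1/\pi-1/6$ and $C=\pi/3-1=0.04719\ldots$. Then $k_\pi(u)\le Au-Bu^3$, so on $[0,\pi]$

$$e_\ell\le\max\left\{\frac{4A^3}{27B},\ e^{-\pi}\right\}<0.0469<C.$$

On $[\pi,\infty)$, $e_\ell$ increases to infinity. Thus $e_\ell-C$ changes sign exactly once on $[0,\infty)$, from negative to positive, at some point $x_1$.

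Now apply (10) with $\mu_*=H$ and with $\mu$ equal to the curve $r$ of Section 5 for $\lambda=0$. This curve is $\ell$ truncated to $[0,1]$. Integrating over $\mathbb R$ and using (6) gives $\int e_\ell H'dx=C$. Therefore

$$\int(e_\ell-C)H'f\,dx\le f(x_1)\int(e_\ell-C)H'\,dx=0,$$

and (11) gives $\kappa\le\pi/3$.

**Proof of (c).** Take $\lambda=0$ or $\lambda=3/4$, and let $r$ satisfy (6). Let $X$ be normal with density proportional to $e^{-\lambda x-\varepsilon x^2}$. The logistic fit to $r(X)$ solves

$$\int\{r(x)-H(c+ax)\}(1,x)^Te^{-\lambda x-\varepsilon x^2}dx=\mathbf 0.$$

By dominated convergence, the left side and its Jacobian in $(c,a)$ are continuous for $(c,a)$ near $(0,1)$ and $\varepsilon\ge0$. The Jacobian is nonsingular at $(c,a,\varepsilon)=(0,1,0)$. Hence $(c,a)\to(0,1)$ as $\varepsilon\downarrow0$, and the ratio in (4) tends to $\kappa_\lambda$.

Fix a small $\varepsilon$, and let $Z$ be standard normal and independent of $X$. Choose smooth increasing $\eta_j$ with $H(\eta_j)\to r$ pointwise, and nonzero $\beta_j\to0$. For $\mu=H\{\eta_j(X)+\beta_jZ\}$, the moments $E\{\mu(1,X,Z)^T\}$ converge to those of $r(X)$. By the inverse function theorem the fit converges, and so does $\kappa$.

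When $\lambda=0$, take each $\eta_j$ odd, so that $P(Y=1)=1/2$. Since $\kappa_0=\pi/3$ and $\kappa_{3/4}>1.21$, the proof is complete.

### 7.4 Proof of Theorem 4

Condition on the pilot sample. The identity

$$\frac{Y-H(s)}{H'(s)}=(2Y-1)+Ye^{-s}-(1-Y)e^{s}$$

shows that $\widehat t_z$ is the unique root of $\sum_{Z_i=z}w_iu_i=S_z+A_ze^{-t}-B_ze^t=0$. Let $t_z$ be the root of the expected equation, and put $b_n=t_1-t_0$.

The two expected equations are equivalent to (3), with $\rho_2\equiv1$, $m_0=\widehat m+t_0$ and $b=b_n$. The sufficiency proof in Section 7.1 does not use boundedness of $\mathbf X$. Hence $b_n$ lies between $0$ and $\beta_0$.

All summands in $A_z$, $B_z$ and $S_z$ are bounded. The means of $A_z/n$ and $B_z/n$ are bounded away from zero, uniformly in the pilot. A Taylor expansion of the formula in Step 3 therefore gives

$$\widehat t_z-t_z=\frac1{nJ_z}\sum_{Z_i=z}w_iu_i^0+O_P(n^{-1}).$$

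Here $u_i^0$ is $u_i$ evaluated at $t_z$, and $J_z=E(A_ze^{-t_z}+B_ze^{t_z})/n$.

The summands are bounded and centered, and those for the two arms are uncorrelated. Their variances are bounded away from zero because the true logits are bounded. Liapounov's theorem and the law of large numbers for $n\widehat s^{\,2}$ give (a).

For (b), put $\delta=\eta-\widehat m$. The root $t_z$ solves $E\{w\chi(\eta+\beta_0z,\widehat m+t_z)\}=0$. On compact sets, $\chi(t,m)=t-m+O\{(t-m)^2\}$, and $\partial\chi/\partial m$ is negative and bounded away from zero. It follows first that $t_z-\beta_0z=O(E|\delta|)$, and then that

$$t_z-\beta_0z=\frac{E(w\delta)}{E(w)}+O(E\delta^2).$$

The leading term is the same in both arms, so $b_n-\beta_0=O(E\delta^2)=o_P(n^{-1/2})$.

Finally, write $\zeta_1=\zeta$ and $\zeta_0=1-\zeta$. Then $w\to w_0$ in mean square and $J_z\to\zeta_zE(w_0)$, both in probability. The limiting variance is

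$$\frac1{\{E(w_0)\}^2}\,E\left\{w_0^2\sum_{z=0}^1\frac1{\zeta_zH'(\eta+\beta_0z)}\right\}=\frac1{E(w_0)}.$$

This completes the proof.
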